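# ON THE MINIMAX THEOREM FOR STOCHASTIC LINEAR PROGRAMS WITH INDEPENDENT SOURCES OF RANDOMNESS

Claude

*Autonomous unpublished manuscript*

**1.** ŽÁČKOVÁ [14, Theor. 1] treated a stochastic linear program with convex penalties as a game against nature. She proved the minimax equality for a convex, compact set of distributions, under uniform integrability. Convexity is usually lost when parts of the data are required to be independent. We extend her theorem to data that are sums of $N$ independent sources, each with its own convex compact set of laws. The equality can then fail, and we find the best possible inequalities that replace it.

The main result (Theorems 1 and 2) concerns known means and contains her equality as the case $N=1$. For cost minimization with two-sided linear penalties whose slopes differ by a factor of at most $\kappa$, it shows that the two values of the game differ by a factor of at most $2+\kappa$. This holds for all $N$ and all dimensions, and no smaller constant does. We also find the sharp constant for bounded sources with known means (Theorem 3), and an exact condition for every fixed $N$ when the means are unknown (Theorem 4).

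The later minimax theorems for such programs keep convexity or pass to the convex hull; see SHAPIRO and KLEYWEGT [11], KUHN, SHAFIEE and WIESEMANN [9], and the discussion of the minimax gap in [13]. Independent sources form a team in the sense of VON STENGEL and KOLLER [12]. For general teams the ratio of the values is unbounded already with two members [3]. AGRAWAL, DING, SABERI and YE [1] compare correlated with independent data for monotone submodular and related costs. The closest earlier tool is the inequality of DE LA PEÑA [4], which compares a martingale with the sum of independent copies of its increments. From it one can derive a factor independent of $N$, though not the sharp one. To our knowledge the sharp results below are new.

**2.** Write $E_n^+=\{x\in\mathbb R^n:x\ge0\}$. Let $A$ be an $m\times n$ matrix and let
$$(A,b,c)=\sum_{k=1}^N(A^k,b^k,c^k).$$
The terms, called *sources*, are independent. The law of the $k$-th source is any member of a non-empty, convex, weakly compact set $\mathscr F_k$. Let $\mathscr F$ be the set of the resulting laws of $(A,b,c)$. Independent rows, columns or entries are obtained by letting each source vanish outside its own positions.

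Put $y(x)=Ax-b$ and $y^k(x)=A^kx-b^k$. For non-negative convex functions $r_1,\dots,r_m$ on the line, set
$$H(x,F)=\mathsf E_F\Big\{c'x-\sum_{i=1}^m r_i(y_i(x))\Big\}.$$
As in [14], we assume throughout that the $c_j$ and, for each $x$, the $r_i(y_i(x))$ are uniformly integrable with respect to $F\in\mathscr F$. (If only the mean of $c$ is given, replace $c$ by that mean.) The values of the game are
$$\underline W(r)=\sup_{x\in E_n^+}\inf_{F\in\mathscr F}H(x,F)\ \le\ \overline W(r)=\inf_{F\in\mathscr F}\sup_{x\in E_n^+}H(x,F).$$
For $N=1$, the theorem of [14] gives¹⁾
$$\underline W(r)=\overline W(r).\tag{1}$$
We also evaluate $\overline W$ for other non-negative convex penalties $\tilde r_i$. No integrability is required of these, so the payoff may be $-\infty$.

¹⁾ It is also asserted there that a finite supremum is attained. This needs a further hypothesis: for $A=c=1$, $b=0$ and $r(y)=\sqrt{1+(y^+)^2}-1$, the payoff increases to $1$ without reaching it.

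**3.** The decision maker can approach $\underline W$ without knowing $F$, and $\overline W$ if $F$ is disclosed before $x$ is chosen. An inequality $\overline W(\tilde r)\le\underline W(r)$ therefore says that knowledge of $F$ is worth no more than a reduction of the penalties from $\tilde r$ to $r$. The first lemma serves to prove such inequalities, and the second to show that they are sharp.

**Lemma 1.** *There is a random element $\theta=(F_1,\dots,F_N)$ of $\mathscr F_1\times\dots\times\mathscr F_N$ with the following property. Let $\hat{\mathsf E}$ refer to sources which, given $\theta$, are independent with laws $F_k$. Let $\mathsf E^\circ$ refer to independent sources with the same unconditional laws. Then the law $F^\circ$ of the data under $\mathsf E^\circ$ belongs to $\mathscr F$, and*
$$\mathsf E^\circ c'x-\sum_i\hat{\mathsf E}\,r_i(y_i(x))\le\underline W(r)\qquad\text{for all }x\in E_n^+.\tag{2}$$

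Proof. By uniform integrability, $H(x,\cdot)$ is continuous on the compact metrizable space $\mathscr F_1\times\dots\times\mathscr F_N$. The probability measures $\Theta$ on this space form a compact convex set. The function $\int H(x,\cdot)\,d\Theta$ is continuous and affine in $\Theta$ and concave in $x$. For such a function the theorem of KY FAN [5, Theor. 2] gives
$$\min_\Theta\sup_x\int H\,d\Theta=\sup_x\min_\Theta\int H\,d\Theta=\underline W(r).$$
Let $\theta$ have a minimizing law. The unconditional law of the $k$-th source is the barycentre of a measure on the compact convex set $\mathscr F_k$, so it lies in $\mathscr F_k$. Hence $F^\circ\in\mathscr F$. Independent terms of an integrable sum are integrable, so $\hat{\mathsf E}c=\mathsf E^\circ c$, and (2) follows.

**Lemma 2.** *Let $p$ be a probability vector on $\{1,\dots,T\}$ and let $Q_1,\dots,Q_T$ be finitely supported laws in $\mathbb R^m$. Given labels $J_1,\dots,J_N$, add $N$ independent vectors with laws $Q_{J_1},\dots,Q_{J_N}$. Call the sum $Y^{\rm ind}$ if the labels are independent with law $p$, and $Y^{\rm com}$ if they all equal one label with law $p$.*

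*There is a game with $N$ finitely supported sources, in which $A=0$ and the law of each $y^k$ is a mixture of the $Q_l$, such that for all penalties*
$$\overline W(\tilde r)=-\mathsf E\sum_i\tilde r_i(Y_i^{\rm ind}),\qquad \underline W(r)\le-\mathsf E\sum_i r_i(Y_i^{\rm com}).$$
*Moreover, $\sup_xH(x,F)$ is finite for only one $F$, and under it $y$ has the law of $Y^{\rm ind}$.*

Proof. Use variables $x_{kl}$, $k\le N$, $l\le T$. The $k$-th source draws $J_k$ from an arbitrary law. It contributes to $-b$ a vector with conditional law $Q_{J_k}$, and it determines the coefficients $c_{kl}=1\{J_k=l\}-p_l$.

If some $J_k$ does not have law $p$, then some $\mathsf Ec_{kl}$ is positive and the supremum over $x$ is infinite. Otherwise $\mathsf Ec=0$. This gives the formula for $\overline W$ and the last assertion. To bound $\underline W$, average $H(x,\cdot)$ with weights $p_l$ over the laws for which $J_1=\dots=J_N=l$. The terms in $x$ cancel.

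**4.** We first assume that the means are known, allowing one exception in each row.

(M) For every $i$ there is an index $k(i)$ such that, for $k\ne k(i)$, the $i$-th row of $(A^k,b^k)$ has the same finite mean under all laws in $\mathscr F_k$.

Let $V_i=r_i'(+\infty)-r_i'(-\infty)\in[0,\infty]$ be the range of the slopes of $r_i$, and put
$$d_i(x)=\min_{s\in\mathbb R}\ \mathsf E^\circ\Big|\sum_{k\ne k(i)}y_i^k(x)-s\Big|.$$
We use the convention $\infty\cdot0=0$.

**Theorem 1.** *Under* (M), *the law $F^\circ\in\mathscr F$ satisfies*
$$H(x,F^\circ)-\sum_iV_i\,d_i(x)\le\underline W(r)\qquad\text{for all }x\in E_n^+.\tag{3}$$
*In particular:*

(i) *If the $V_i$ are finite and $\tilde r_i(y)=r_i(y)+V_i|y|$, then $\overline W(\tilde r)\le\underline W(r)\le\overline W(r)$.*

(ii) *If only one source contributes to each row of $(A,b)$, for instance if $N=1$, then* (1) *holds.*

Part (ii) covers the families with independent rows in [14, Theor. 2 and 4], which in general are not convex. The proof rests on the following inequality. Symmetrization and characteristic functions are used in it as by VON BAHR and ESSEEN [2].

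**Lemma 3.** *Let $X_1,\dots,X_N$ be integrable and, given $\theta$, independent with mean zero. Let $X_1^\circ,\dots,X_N^\circ$ be independent, with $X_k^\circ$ distributed as $X_k$. Then for every real $s$,*
$$\mathsf E\Big|\sum_kX_k\Big|\le2\,\mathsf E\Big|\sum_kX_k^\circ-s\Big|.$$

Proof. Call the two sums $S$ and $S^\circ$. Let $\chi_k^\theta$ be the conditional characteristic function of $X_k$, and let $\chi_k=\mathsf E\chi_k^\theta$. Let $S'$ be a conditionally independent copy of $S$. By Jensen's inequality and the identity $|y|=\frac2\pi\int_0^\infty(1-\cos uy)u^{-2}du$,
$$\mathsf E|S|\le\mathsf E|S-S'|=\frac2\pi\int_0^\infty\mathsf E\Big[1-\prod_k|\chi_k^\theta(u)|^2\Big]\frac{du}{u^2}.\tag{4}$$

Fix $u$ and put $t=\sum_k(1-|\chi_k|)$. The function $G(a)=1-((1-a)^+)^2$ is concave and non-decreasing on $[0,\infty)$. We have $\prod_k|\chi_k^\theta|\ge(1-\sum_k(1-|\chi_k^\theta|))^+$ and $\mathsf E|\chi_k^\theta|\ge|\chi_k|$. Therefore
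$$\mathsf E\Big[1-\prod_k|\chi_k^\theta|^2\Big]\le\mathsf E\,G\Big(\sum_k(1-|\chi_k^\theta|)\Big)\le G(t).$$

Next, $G(t)\le2(1-e^{-t})$. For $t\le1$ this follows from $e^{-t}\le1-t+t^2/2$, and for $t\ge1$ from $e^{-1}<1/2$. Since $\prod_k|\chi_k|\le e^{-t}$, we obtain
$$G(t)\le2\Big(1-\prod_k|\chi_k|\Big)\le2\big(1-\mathsf E\cos u(S^\circ-s)\big).$$
Inserting this into (4) proves the lemma.

Proof of Theorem 1. If $\mathsf ES=0$, then $\mathsf ES^+=\mathsf ES^-=\frac12\mathsf E|S|$. Bounding the increments of $r_i$ by its extreme slopes gives
$$\mathsf E\,r_i(a+S)\le r_i(a)+\tfrac12V_i\,\mathsf E|S|\qquad(a\in\mathbb R).\tag{5}$$

Fix $x$ and $i$. Write $y_i(x)=Y+S$, where $S$ is the centred sum of the $y_i^k(x)$ with $k\neq k(i)$. By (M), the centring does not depend on $\theta$. Thus $Y$ is $y_i^{k(i)}(x)$ plus a constant, and it has the same law under $\hat{\mathsf E}$ and $\mathsf E^\circ$. Given $\theta$, the variable $S$ has mean zero and is independent of $Y$. Applying (5), Lemma 3 and Jensen's inequality in turn, we get
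$$\hat{\mathsf E}\,r_i(Y+S)\le\hat{\mathsf E}\,r_i(Y)+\tfrac12V_i\hat{\mathsf E}|S|\le\mathsf E^\circ r_i(Y)+V_id_i(x)\le\mathsf E^\circ r_i(Y+S)+V_id_i(x).$$
Now (2) gives (3).

Conditioning on $Y$ shows that $d_i(x)\le\mathsf E^\circ|y_i(x)|$, which proves (i). In case (ii), condition (M) holds with $d_i=0$.

**5.** For linear penalties, part (i) cannot be improved. The case $w=0$ below is the one-sided penalty of [14, §§ 5–8], and $w>0$ is that of [14, § 9].

**Theorem 2.** *Let $r(y)=vy^++wy^-$ with $v>0$, $w\ge0$. Let $\tilde r$ be non-negative and convex with $\tilde r(0)=0$. With these penalties in all rows, the inequality $\overline W(\tilde r)\le\underline W(r)$ holds for all $m,n,N$ and all games satisfying* (M) *if and only if*
$$\tilde r(y)\ge r(y)+(v+w)|y|\qquad\text{for all }y.$$
*The condition remains necessary if one admits only games with $c=0$ whose sources are all finitely supported with known means.*

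Proof. Sufficiency follows from Theorem 1 (i).

For necessity, fix positive integers $T,N$, numbers $\delta\in(0,1)$ and $\eta>0$, and a sign $\epsilon=\pm1$. The $k$-th source draws a label $J_k\in\{1,\dots,T\}$ from an arbitrary law. Independently, it draws $B_k\in\{0,1\}$ with mean $\delta$. Put
$$Y_l=1+\frac TN\sum_k1\{J_k=l\}\Big(\frac{B_k}\delta-1\Big),\qquad l=1,\dots,T.$$
Take $n=T$, $c=0$, $\Lambda=2\eta(v+w)/v$, and the $T+1$ rows
$$y_l(x)=\epsilon\eta Y_lx_l\quad(l=1,\dots,T),\qquad y_0(x)=\Lambda\Big(1-\sum_lx_l\Big).$$
Non-random terms are assigned to the first source. Each $\mathscr F_k$ is the convex hull of $T$ finitely supported laws with a common mean, and always $\mathsf EY_l=1$. Hence, for a positively homogeneous function $\rho$,
$$\mathsf E\rho(\epsilon Y_l)=\rho(\epsilon)+(\rho(1)+\rho(-1))\,\mathsf EY_l^-.\tag{6}$$

If all labels equal $l$, then $Y_l=1-T$ with probability $(1-\delta)^N$, and the other $Y$'s equal $1$. Average over these $T$ members of $\mathscr F$. With $s=\sum_lx_l$ and
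$$M=\eta\big[r(\epsilon)+(v+w)(1-1/T)(1-\delta)^N\big]\le v\Lambda,$$
formula (6) gives
$$\inf_FH(x,F)\le-sM-v\Lambda(1-s)^+\le-M.$$
Thus $\underline W(r)\le-M$.

Now let $F\in\mathscr F$ be arbitrary, and put $P_l=(T/N)\,\#\{k:J_k=l\}$. Since $\sum_lP_l=T$, there is an $l$ with $\mathsf EP_l\le1$. By independence, $\operatorname{Var}P_l\le T/N$. As $Y_l\ge1-P_l$, it follows that $\mathsf EY_l^-\le\sqrt{T/N}$.

Answer $F$ by the $l$-th unit vector. The function $\rho(y)=\lim_{\eta\downarrow0}\tilde r(\eta y)/\eta$ is positively homogeneous, and $0\le\rho\le\tilde r$. The $Y_l$ range over a finite set that does not depend on $F$ or $\eta$. So (6) gives, as $\eta\downarrow0$,
$$\overline W(\tilde r)\ge-\eta\Big[\rho(\epsilon)+(\rho(1)+\rho(-1))\sqrt{T/N}\Big]-o(\eta).$$

Suppose that $\overline W(\tilde r)\le\underline W(r)$ in all these games. Divide by $\eta$, and let successively $\eta\to0$, $\delta\to0$, $N\to\infty$ and $T\to\infty$. We obtain $\rho(\epsilon)\ge r(\epsilon)+v+w$ for both signs, which proves the theorem.

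**Corollary.** *Assume* (M). *Let $r_i(y)=v_iy^++w_iy^-$ with $v_i,w_i>0$ and $1/\kappa\le v_i/w_i\le\kappa$, and let $\mathsf E_Fc\le0$ for all $F$. Then the cost $K=-H$ satisfies*
$$\sup_F\inf_xK\ \le\ \inf_x\sup_FK\ \le\ (2+\kappa)\,\sup_F\inf_xK .$$
*For every $\kappa\ge1$, no smaller constant is valid for all $m,n,N$.*

Proof. The bound follows from Theorem 1 (i), because $r_i(y)+(v_i+w_i)|y|\le(2+\kappa)r_i(y)$ and $-\mathsf E_Fc'x\ge0$.

Suppose that a constant $\lambda$ is valid. For $c=0$ we have $\overline W(\lambda r)=\lambda\overline W(r)$. Theorem 2 with $v=\kappa$, $w=1$, $\tilde r=\lambda r$ and $y=-1$ then gives $\lambda\ge2+\kappa$.

**6.** The extremal games above involve rare large deviations. When all sources are bounded and individually small, the correction in (3) can be much reduced.

Let $g$ be standard normal, with density $\varphi$ and distribution function $\Phi$, and put $L(z)=\mathsf E(g-z)^+$. Let $z_0\approx0.612$ be the maximum point of $zL(z)$ on $(0,\infty)$, and define
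$$\gamma=\max_{z\ge z_0}\Big(\frac{z_0L(z_0)}z-L(z)\Big)\approx0.042 .$$

**Theorem 3.** *Let the $V_i$ be finite, and let every $(A^k,b^k)$ have the same finite mean under all laws in $\mathscr F_k$. Suppose that $|y_i^k(x)-\mathsf Ey_i^k(x)|\le\Delta_i(x)$ almost surely, for all $k$ and all these laws. If $\sigma_i(x)$ is the standard deviation of $y_i(x)$ under $F^\circ$, then*
$$H(x,F^\circ)-\sum_iV_i\big(\gamma\,\sigma_i(x)+\Delta_i(x)\big)\le\underline W(r)\qquad\text{for all }x\in E_n^+.$$
*No constant smaller than $\gamma$ is valid for all $N$, even with another choice of $F^\circ\in\mathscr F$ and any constant multiple of $\Delta_i$.*

Proof. GOLDSTEIN [6] proved the following. If $S$ is a sum of independent centred variables $X_k$, with total variance $\sigma^2>0$, and $h$ is $1$-Lipschitz, then
$$|\mathsf Eh(S)-\mathsf Eh(\sigma g)|\le\sigma^{-2}\sum_k\mathsf E|X_k|^3.$$
The right side is at most $\Delta$ if all $|X_k|\le\Delta$.

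Fix $x$ and $i$, and omit them from the notation. After subtraction of a linear function, $r$ is $V/2$-Lipschitz. Let $\mu$ be the mean of $y$ and $\sigma_\theta^2$ its conditional variance. Since the means are fixed, $\mathsf E\sigma_\theta^2=\sigma^2$. Apply Goldstein's bound given $\theta$, and again under $F^\circ$. With $g$ independent of $\theta$, we get
$$\hat{\mathsf E}r(y)-\mathsf E^\circ r(y)\le\mathsf Er(\mu+\sigma_\theta g)-\mathsf Er(\mu+\sigma g)+V\Delta.$$
The function $a\mapsto r(\mu+a)$ is an affine function plus a mixture, of total weight $V$, of the functions $(a-t)^+-t^-$. By (2), it therefore suffices to show that
$$\mathsf E(\sigma_\theta g-t)^+-\mathsf E(\sigma g-t)^+\le\gamma\sigma\qquad\text{for all }t.\tag{7}$$

The left side is even and continuous in $t$, and it vanishes if $\sigma=0$. So let $t,\sigma>0$. The function $f(s)=\mathsf E(\sqrt s\,g-t)^+$ has derivative $\varphi(t/\sqrt s)/(2\sqrt s)$. Hence it is strictly convex on $[0,t^2]$ and strictly concave afterwards. Also $f(0)=0$, and $f(s)/s=zL(z)/t$ with $z=t/\sqrt s$. Its least concave majorant $\hat f$ thus equals $z_0L(z_0)s/t$ for $s\le t^2/z_0^2$, and equals $f$ beyond that point.

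By Jensen's inequality, the left side of (7) is at most $\hat f(\sigma^2)-f(\sigma^2)$. With $z=t/\sigma$, this is zero if $z\le z_0$, and is $\sigma(z_0L(z_0)/z-L(z))$ otherwise. This proves (7).

For the last assertion, let $z$ attain the maximum defining $\gamma$, and put $q=z_0^2/z^2$. Apply Lemma 2 with $m=1$, $r(y)=y^+$ and $p=(q,1-q)$. Let $Q_1$ be uniform on the two points $-z/N\pm(qN)^{-1/2}$, and let $Q_2$ be the point mass at $-z/N$.

The correction term does not depend on $x$, so the only possible $F^\circ$ is the law singled out in that lemma. For it, $\sigma=1$ and $\Delta=(qN)^{-1/2}\to0$. By the central limit theorem,
$$\mathsf E(Y^{\rm com})^+-\mathsf E(Y^{\rm ind})^+\ \longrightarrow\ \sqrt q\,L(z\sqrt q)-L(z)=\gamma .$$

**7.** We now drop the assumption that the means are known. The admissible pairs of penalties can then be described exactly for each $N$.

**Theorem 4.** *Fix $N$ and non-negative convex functions $r,\tilde r$. With these penalties in all rows, the inequality $\overline W(\tilde r)\le\underline W(r)$ holds for all games with $N$ integrable sources if and only if*
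$$\mathsf E\,r(Y_1)\le\mathsf E\,\tilde r\Big(\frac{Y_1+\dots+Y_N}N\Big)\tag{8}$$
*for all independent, identically distributed, integrable $Y_1,\dots,Y_N$. For sufficiency, each row may have its own pair satisfying* (8).

Proof. Assume (8), and fix $x$ and $i$. We use an averaging argument of the kind introduced by HOEFFDING [7, § 5]. Take $N$ independent copies $(Y_l^1,\dots,Y_l^N)$, $l=1,\dots,N$, of the vector $(y_i^1(x),\dots,y_i^N(x))$ under $\hat{\mathsf E}$. Put
$$Y_l=\sum_kY_l^k,\qquad U_s=\sum_kY_{k+s}^k,$$
with lower indices modulo $N$. The terms of $U_s$ come from different copies, so $U_s$ has the law of $y_i(x)$ under $F^\circ$. Moreover, $\sum_{s=1}^NU_s=\sum_lY_l$. By (8) and convexity,
$$\hat{\mathsf E}\,r(y_i(x))\le\mathsf E\,\tilde r\Big(\frac1N\sum_sU_s\Big)\le\mathsf E^\circ\tilde r(y_i(x)).$$
Now (2) gives $\overline W(\tilde r)\le\underline W(r)$.

Conversely, let $Y_1$ take finitely many values $t_l$ with probabilities $p_l$. Lemma 2, with $Q_l$ the point mass at $t_l/N$, yields (8). An integrable $Y_1$ is the almost sure limit of its conditional expectations on suitable finite partitions. Replacing each $Y_l$ by such a conditional expectation does not increase the right side of (8). Fatou's lemma on the left side completes the proof.

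**Corollary.** *For $r(y)=vy^++wy^-$ with $v,w>0$, the least $\lambda$ such that $\overline W(\lambda r)\le\underline W(r)$ in all games with $N$ integrable sources is*
$$C_N=\sup_{0<p<1,\ 0\le t\le N}\frac{vp(N-t)+w(1-p)t}{\mathsf E\,r(B_{N,p}-t)},$$
*where $B_{N,p}$ is binomial. We have $C_1=1$, and $C_N\sim\sqrt N/(2\varphi(z))$ as $N\to\infty$, where $\Phi(z)=v/(v+w)$.*

Proof. The reduction to binomial laws parallels that of MATTNER [10] for mean absolute deviations. In (8), replace each $Y_l$ by its conditional expectation given the indicator of $Y_l>0$. This preserves the left side and does not increase the right side. Constant variables require only $\lambda\ge1$. By homogeneity, it remains to consider variables equal to $N-t$ with probability $p$ and to $-t$ otherwise. This gives the formula, in which $t=0$ yields the ratio $1$.

Put $\sigma^2=Np(1-p)\le N/4$ and $R=\min_s\mathsf Er(B_{N,p}-s)$. By (5), the numerator is at most $r(Np-t)+(v+w)\sigma^2$. The denominator is at least $R$, and also at least $r(Np-t)$. So the ratio is at most $1+(v+w)\sigma^2/R$.

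By Goldstein's bound, uniformly in $N$ and $p$,
$$R=\sigma\min_s\mathsf Er(g-s)+O(1)=(v+w)\varphi(z)\sigma+O(1).$$
To treat bounded $\sigma$, let $D$ be the difference of two independent copies of $B_{N,p}$. Then $\mathsf ED^2=2\sigma^2$ and $\mathsf ED^4\le2\sigma^2+12\sigma^4$. Hölder's inequality gives
$$R\ge\tfrac12\min(v,w)\,\mathsf E|D|\ge\min(v,w)\,\sigma^2(1+6\sigma^2)^{-1/2},$$
so the ratio stays bounded when $\sigma$ does. Hence $C_N\le\sqrt N/(2\varphi(z))+O(1)$. The choice $p=1/2$, $t=(N+z\sqrt N)/2$ gives the matching lower estimate.

Thus knowledge of the means reduces the best factor from the order $\sqrt N$ to a constant.

**8.** Lemmas 1 and 2 do not use the separability of the penalty. Let the penalty be $\|Ax-b\|$ for a norm on $\mathbb R^m$, and let all $(A^k,b^k)$ have known means. The proof of Theorem 1 gives $\hat{\mathsf E}|u'y|\le3\,\mathsf E^\circ|u'y|$ for every vector $u$. A Euclidean norm is an integral of such functions $|u'y|$, so for it
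$$\overline W(3\|\cdot\|)\le\underline W(\|\cdot\|).$$
By the theorem of JOHN [8], every norm on $\mathbb R^m$ lies between a Euclidean norm and $\sqrt m$ times that norm. The factor $3\sqrt m$ therefore serves for every norm, whatever $n$ and $N$ are.

The order $\sqrt m$ is right up to a logarithmic factor. In Lemma 2 take the maximum norm, $p$ uniform on $\{1,\dots,m\}$, and $Q_l$ uniform on $\pm N^{-1/2}e_l$, where $e_l$ is the $l$-th unit vector. As $N\to\infty$, with independent standard normal $g_l$,
$$\mathsf E\|Y^{\rm com}\|\to\sqrt{2/\pi},\qquad\mathsf E\|Y^{\rm ind}\|\to m^{-1/2}\,\mathsf E\max_{l\le m}|g_l|\le\sqrt{2\log(2m)/m}.$$
So a factor of at least $\sqrt{m/(\pi\log2m)}$ is needed.

The constants of Theorems 2 and 3 are sharp over all $N$ and all sources allowed there. We have not determined the best constants under (M) for a fixed $N\ge2$, or for the narrower class in which all entries of $(A,b)$ are independent.

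## Summary

Žáčková's minimax theorem is extended, under her integrability assumptions, to data that are sums of $N$ independent sources, each with a convex compact set of laws. The minimax equality may fail and is replaced by sharp inequalities. For cost minimization with known means and two-sided linear penalties of slope ratio at most $\kappa$, the best factor valid for all $N$ and all dimensions is $2+\kappa$ (Theorems 1 and 2). For bounded sources with known means and convex Lipschitz penalties, the sharp coefficient of the standard deviation in the error term is found (Theorem 3). For unknown finite means, the problem is equivalent to an inequality for sample means, and the best factor for two-sided linear penalties has the order $\sqrt N$ (Theorem 4 and its Corollary).
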